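# POINTWISE BEHAVIOUR OF ALGORITHMS FOR SPLIT VARIATIONAL INEQUALITY PROBLEMS IN $L_2$: A BROWNIAN CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic methods for solvable split variational inequality problems with monotone Lipschitz operators in $L_2([0,1])$ are studied through the values $x_n(t)$ of their iterates. Let $\Phi$ be a seminorm of finite real sequences that does not increase when terms are deleted or repeated, extended to infinite paths by taking suprema. We prove that some convergent method keeps $\Phi(x_0(t),x_1(t),\dots)$ finite almost everywhere on every problem if and only if $\Phi$ is almost surely finite on Brownian paths. The infimum of the constants in the corresponding $L_2$ estimate equals the best constant for martingales. In particular, finite variation with respect to $s^2/\log\log(1/s)$ can be guaranteed, while finite $2$-variation cannot. The method for a general $\Phi$ is not constructive, but an explicit inertial extragradient algorithm is given for all $r$-variations with $r>2$. Finally, every deterministic method that always converges to the viscosity solution has, on some problem, iterates that are unbounded at almost every point.

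**MSC 2020.** 47J20; 47J25; 49J40; 60G42; 60J65.

**Key words.** Split variational inequality problems, extragradient methods, viscosity methods, almost everywhere convergence, martingale inequalities, Brownian motion.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. A map $f:H\to H$ is called

(1) Lipschitz continuous, if $\|f(x)-f(y)\|\le L\|x-y\|$ for some $L$ and all $x,y$; it is nonexpansive if one can take $L=1$, and a contraction if one can take $L<1$,

(2) monotone, if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y$.

For a nonempty closed convex set $C\subset H$, the Variational Inequality Problem asks for $x\in C$ with $\langle f(x),y-x\rangle\ge0$ for all $y\in C$. We write $VI(C,f)$ for its solution set. When $f$ is monotone and Lipschitz continuous and a solution exists, the extragradient method of Korpelevich [11] and its modification by Tseng [22] converge weakly to one.

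Censor, Gibali and Reich [6] coupled two such problems through a bounded linear operator $A$. Their Split Variational Inequality Problem (SVIP) is to find a point of

$$\Gamma:=\{z\in VI(C,f):\ Az\in VI(Q,h)\}.\tag{1}$$

If $Q$ is the whole space and $h=I-T$, the second condition says that $Az$ is a fixed point of $T$. Tian and Jiang [21] proved weak convergence of an algorithm for this case, with $T$ nonexpansive. Nkwuda, Oguntuase and Abass [16] allowed $T$ to be strictly pseudocontractive and studied the iteration

$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ w_n=P_C(u_n-\tau_nA^*(I-T_\beta)Au_n),\\ y_n=P_C(w_n-\lambda_nf(w_n)),\\ x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)\big(y_n-\lambda_n(f(y_n)-f(w_n))\big),\end{cases}\tag{2}$$

where $T_\beta=\beta I+(1-\beta)T$ and $g$ is a contraction. Under conditions on the parameters, they obtained strong convergence to the *viscosity solution* $z=P_\Gamma g(z)$, and they tested the method in $L_2([0,2\pi])$. Halpern-type and CQ-type methods have limits of the same kind, with $g$ constant. So does the recent anchored method of Li et al. [14], which combines strong convergence with an $O(1/n)$ residual for monotone inclusions.

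**Remark 1.1.** These results leave open what happens at individual points.

(1) In $L_2$ the iterates are functions, such as images or dose distributions, and one reads off their values $x_n(t)$. Strong convergence does not even make these values bounded in $n$.

(2) Classical theorems on almost everywhere convergence of iterations use an order property of the operator; see Stein [19] and, for nonlinear maps, Wittmann [24]. Without such a property, even the Cesàro means of a linear nonexpansive map can fail to converge almost everywhere (Burkholder [4]).

(3) Those theorems concern a prescribed iteration. For problem (1) the iteration can be chosen freely, so one may ask for the best pointwise behaviour that *any* method can guarantee.

Motivated by [16], we answer this question for deterministic methods in $L_2([0,1])$, when $f,h$ are monotone and Lipschitz continuous and $\Gamma\ne\emptyset$. Pointwise behaviour is measured by an arbitrary *gauge*, that is, a seminorm of sequences that does not increase when terms are deleted or repeated.

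Our main result, Theorem 3.5, says that a convergent method can keep a gauge finite almost everywhere on all problems exactly when the gauge is finite on Brownian paths. It also identifies the best constant with the martingale constant. Thus Doob's constant $2$ and Taylor's iterated logarithm are the exact thresholds for a problem that contains no randomness (Corollary 3.6). The general method is not constructive. For the $r$-variations with $r>2$, Theorem 3.7 gives an explicit algorithm that satisfies an analogue of Lépingle's inequality [13]. In contrast, Theorem 4.2 shows that no method which always converges to the viscosity solution can guarantee pointwise boundedness.

Several ideas are borrowed. Choosing points online from decreasing convex sets is the nested chasing problem; see [3]. The use of minimax and conditional expectations of an offline solution to build online algorithms is developed by Kesselheim et al. [10], and Lemma 3.2 is an argument of that type. Vovk [23] found a related emergence of Brownian motion in a deterministic trading game. Our lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [15]. The step that makes the correspondence exact is Lemma 3.4, by which every convergent method can be forced to follow any prescribed $L_2$-bounded martingale.

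## 2. PRELIMINARIES

From now on $H=L_2([0,1])$, and $[0,1]$ is regarded as a probability space. We write $\mathbf 1$ for the constant function $1$ and $H_0$ for the subspace of functions with mean zero. The $L_2$ norm on any other probability space is written $\|\cdot\|_2$.

**Definition 2.1.** A *problem* consists of closed convex sets $C,Q\subset H$, a bounded linear operator $A:H\to H$ and monotone Lipschitz maps $f,h:H\to H$ such that $\Gamma\neq\emptyset$. It is *elementary* if $C=Q=H$, $A=I$, $h=0$ and $f$ is the nonexpansive gradient of a convex function.

A *method* is a deterministic rule that evaluates $f$ and $h$ at points of its choice and produces iterates $x_0,x_1,\dots\in H$, each after finitely many evaluations. Its choices may depend in any way on $C,Q,A$ and on the values already received. It is *weakly* (*strongly*) *convergent* on a class of problems if, on each of them, its iterates converge weakly (in norm) to a point of $\Gamma$.

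**Definition 2.2.** A *gauge* is a function $\Phi$ on finite real sequences that is a seminorm on each $\mathbb R^{N+1}$ and satisfies

$$\Phi(a_{n_0},\dots,a_{n_k})\le\Phi(a_0,\dots,a_N)\quad\text{whenever }0\le n_0\le\dots\le n_k\le N.$$

For an infinite sequence, or a function on an interval, $\Phi$ is the supremum over all finite ordered samples. For a finite or infinite sequence $x=(x_n)$ in $H$, we denote by $\Phi[x]$ the function $t\mapsto\Phi(x_0(t),x_1(t),\dots)$, and we put $Ax=(Ax_n)$. The *martingale constant* of $\Phi$ is

$$c(\Phi):=\sup\big\{\|\Phi(M_0,\dots,M_N)\|_2:\ M\text{ a real martingale},\ M_0=0,\ \mathbb EM_N^2\le1\big\}.$$

One example is $\sup_n|a_n|$. Others come from the $\psi$-variation

$$v_\psi(a):=\sup_{n_0<\dots<n_k}\ \sum_{i=1}^k\psi(|a_{n_i}-a_{n_{i-1}}|).$$

If $\psi$ is convex and strictly increasing with $\psi(0)=0$, then $\Phi_\psi(a):=\inf\{\lambda>0:v_\psi(a/\lambda)\le1\}$ is a gauge. It is finite exactly when $v_\psi(a/\lambda)<\infty$ for some $\lambda>0$. For $\psi(s)=s^r$ it is the $r$-variation $V_r$, which we also use for sequences in $\mathbb R^2$.

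*Block averages* of a sequence $(a_n)$ are convex combinations $\bar a_0,\bar a_1,\dots$ of its terms, taken over finite index sets each of which lies entirely before the next. We record four simple facts.

- **(G1)** $\Phi(a)\le\Phi(0,1,0)\big(|s|+\sum_n|a_n-s|\big)$ for every real $s$. Indeed, the sequence of ones and all unit vectors arise from $(0,1,0)$ by deletion and repetition.
- **(G2)** $\Phi(\bar a)\le\Phi(a)$, because $(\bar a_0,\dots,\bar a_N)$ is a convex combination of subsequences of $a$.
- **(G3)** For a function $b$ on $[0,t]$ and $0<s<t$, we have $\Phi(b)\le\Phi(b|_{[0,s]})+\Phi((b-b(s))|_{[s,t]})$. This follows from $b=b(\min\{\cdot,s\})+\big(b(\max\{\cdot,s\})-b(s)\big)$.
- **(G4)** If $V_r[x]\in H$, then $(x_n)$ converges almost everywhere, and also in norm by dominated convergence.

Let $W$ be a standard Brownian motion, and let $\Phi(W)$ stand for $\Phi(W|_{[0,1]})$. A gauge defines a lower semicontinuous seminorm on $C([0,1])$ with values in $[0,\infty]$. Hence the Gaussian zero-one law and Fernique's theorem give the first of the following known results.

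**Lemma 2.3** ([2, Chapter 2]). *For every gauge, either $\Phi(W)=\infty$ almost surely or $\|\Phi(W)\|_2<\infty$.*

**Lemma 2.4** (Skorokhod embedding, [9, Theorem A.1]). *A square integrable real martingale $0=M_0,M_1,\dots,M_N$ has the same law as $(W_{\tau_0},\dots,W_{\tau_N})$, for a Brownian motion $W$ and stopping times $0=\tau_0\le\dots\le\tau_N$ with $\mathbb E\tau_N=\mathbb EM_N^2$.*

**Lemma 2.5** ([20]). *Let $\psi_0(s):=s^2/\log\log(\mathrm e^{\mathrm e}+1/s)$, with $\psi_0(0)=0$. On $[0,1]$, $W$ almost surely has finite $\psi_0$-variation. It almost surely has infinite $\psi$-variation if $\psi\ge0$ and $\psi(s)/\psi_0(s)\to\infty$ as $s\downarrow0$.*

**Lemma 2.6** (Doob; for sharpness see [7]). *Real martingales satisfy $\|\max_{k\le N}|M_k|\|_2\le2\|M_N\|_2$, and no smaller constant works for all $N$.*

**Lemma 2.7** (minimax, [8]). *Let finitely many continuous convex functions be given on a nonempty compact convex set. Suppose that each convex combination of them with positive weights is nonpositive somewhere. Then they are all nonpositive at a common point.*

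We also need the half-spaces that underlie methods of Tseng's type [18, 22]. Put

$$\mathbf H:=H\times H=L_2([0,1];\mathbb R^2),\qquad\mathbf C:=C\times Q,\qquad F(x,v):=(f(x),h(v)).$$

Then $z\in\Gamma$ if and only if $(z,Az)\in VI(\mathbf C,F)$. Given $u_n\in\mathbf H$ and $\lambda_n>0$, define

$$\begin{cases}y_n=P_{\mathbf C}(u_n-\lambda_nFu_n),\qquad a_n=u_n-y_n-\lambda_n(Fu_n-Fy_n),\\ D_n=\{w\in\mathbf H:\langle a_n,w-y_n\rangle\le0\},\\ \lambda_{n+1}=\lambda_n\ \text{ if }\lambda_n\|Fu_n-Fy_n\|\le\frac12\|u_n-y_n\|,\quad\lambda_{n+1}=\lambda_n/2\ \text{ otherwise.}\end{cases}\tag{3}$$

**Lemma 2.8.** *For any sequence $(u_n)$ and any $\lambda_0>0$, we have $VI(\mathbf C,F)\subset D_n$. If $u_n\to u$ in norm and $\operatorname{dist}(u_n,D_n)\to0$, then $u\in VI(\mathbf C,F)$.*

*Proof.* Let $p\in VI(\mathbf C,F)$. Then $\langle u_n-\lambda_nFu_n-y_n,p-y_n\rangle\le0$ and $\langle Fy_n,p-y_n\rangle\le\langle Fp,p-y_n\rangle\le0$. Hence $p\in D_n$.

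Since $F$ is Lipschitz continuous, the step is halved only finitely often. For large $n$ we thus have $\lambda_n=\lambda>0$ and

$$\langle a_n,u_n-y_n\rangle\ge\tfrac12\|u_n-y_n\|^2,\qquad\|a_n\|\le\tfrac32\|u_n-y_n\|.$$

Therefore $\|u_n-y_n\|\le3\operatorname{dist}(u_n,D_n)\to0$, and $u=P_{\mathbf C}(u-\lambda Fu)$ by continuity. □

## 3. MAIN RESULT

A *list* is a finite decreasing sequence $\alpha=(K_1,\dots,K_n)$, $n\ge1$, of nonempty closed convex subsets of $H$. We write $K_\alpha:=K_n$ and $p_\alpha:=P_{K_\alpha}0$. The list of its first $\min\{k,n\}$ terms is denoted by $\alpha|k$. A *selection rule* assigns a point $\xi_\alpha\in K_\alpha$ to each list $\alpha$.

**Algorithm 3.1**

**Initialization:** Fix a selection rule $\xi$ and $\lambda_0>0$. Put $x_0=0$ and $K_0=H$.

**Iterative Steps:**

**Step 1.** Put $u_n=(x_n,Ax_n)$ and compute $D_n$ and $\lambda_{n+1}$ by (3).

**Step 2.** Put $K_{n+1}=\{x\in K_n:(x,Ax)\in D_n\}$ and $x_{n+1}=\xi_{(K_1,\dots,K_{n+1})}$. Increase $n$ by one and repeat.

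By Lemma 2.8, $\Gamma\subset K_n$ for all $n$, so the algorithm is well defined. The next two lemmas provide a suitable selection rule. The first is an extrapolation argument in the spirit of Burkholder and Gundy [5].

**Lemma 3.1.** *Every gauge satisfies $\|\Phi(W)\|_2\le c(\Phi)\le5\|\Phi(W)\|_2$.*

*Proof.* The first inequality follows by sampling $W$ on finer and finer dyadic grids. For the second, assume that $\zeta:=\|\Phi(W)\|_2<\infty$. By Lemma 2.4, it suffices to bound $\Phi(W|_{[0,\tau]})$ for a stopping time $\tau$ with $\mathbb E\tau\le1$.

For $k\in\mathbb Z$, let $Z_k:=\Phi\big((W-W_{2^k})|_{[2^k,2^{k+1}]}\big)$. This variable is independent of the past at time $2^k$, and $\|Z_k\|_2=2^{k/2}\zeta$ by scaling. For every integer $k_0$, (G3) gives

$$\Phi(W|_{[0,\tau]})\le\Phi(W|_{[0,2^{k_0}]})+\sum_{k\ge k_0}1_{\{\tau>2^k\}}(Z_k-\mathbb EZ_k)+\sum_{k\ge k_0}1_{\{\tau>2^k\}}\mathbb EZ_k.$$

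The first term has norm $2^{k_0/2}\zeta$. The terms of the first sum are orthogonal, so its squared norm is at most $\zeta^2\,\mathbb E\sum_{2^k<\tau}2^k\le2\zeta^2$. The last sum is at most $(2+\sqrt2)\zeta\sqrt\tau$. Letting $k_0\to-\infty$, we get the bound $(2+2\sqrt2)\zeta\le5\zeta$. □

**Lemma 3.2.** *Let $c(\Phi)<c<\infty$. For $\varepsilon>0$ and finite sequences $y$ in $H$, put*

$$\Psi:=\Phi+\varepsilon V_3,\qquad\Theta(y):=\|\Psi[y]\|^2+\frac{\varepsilon}{1+\|A\|^2}\|\Psi[Ay]\|^2.$$

*There are $\varepsilon>0$ and a selection rule, depending only on $\Phi$, $c$ and $A$, such that*

$$\Theta(0,\xi_{\alpha|1},\xi_{\alpha|2},\dots,\xi_\alpha)\le c^2\|p_\alpha\|^2\quad\text{for every list }\alpha.\tag{4}$$

*Proof.* Brownian paths are $\frac13$-Hölder continuous, so $c(V_3)<\infty$ by Lemmas 2.3 and 3.1. As $c(\Psi)\le c(\Phi)+\varepsilon c(V_3)$, we can choose $\varepsilon\in(0,c]$ with $(1+\varepsilon)c(\Psi)^2\le c^2$.

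Every real martingale $M_1,\dots,M_N$ satisfies $\|\Psi(0,M_1,\dots,M_N)\|_2\le c(\Psi)\|M_N\|_2$, even if its mean is not zero. To see this, multiply it by an independent random sign. Now let $M_1,\dots,M_N$ be an $H$-valued martingale on a finite probability space. Applying the scalar inequality to $M_k(t)$ and $(AM_k)(t)$, and integrating in $t$, we obtain

$$\mathbb E\,\Theta(0,M_1,\dots,M_N)\le c^2\,\mathbb E\|M_N\|^2.\tag{5}$$

We first satisfy (4) on a finite family $\mathcal S$ of lists that is closed under the maps $\alpha\mapsto\alpha|k$. Write $\beta\succeq\alpha$ if $\beta$ begins with $\alpha$, equality being allowed. Let

$$Y:=\prod_{\alpha\in\mathcal S}\operatorname{conv}\{p_\beta:\beta\in\mathcal S,\ \beta\succeq\alpha\}.$$

This set is compact and convex, and its factor with index $\alpha$ lies in $K_\alpha$.

Let $\pi$ be a probability distribution on $\mathcal S$ with positive weights, and let $\beta$ be a random list with law $\pi$. Define $\xi\in Y$ by $\xi_\alpha:=\mathbb E[p_\beta\mid\beta\succeq\alpha]$. The martingale $M_k:=\mathbb E[p_\beta\mid(\beta|k)]$ equals $\xi_{\beta|k}$ as long as $k$ does not exceed the length of $\beta$. Moreover, $M_N=p_\beta$ when $N$ is the greatest length in $\mathcal S$. Since deleting terms does not increase $\Theta$, (5) yields

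$$\sum_{\alpha\in\mathcal S}\pi_\alpha\Big(\Theta(0,\xi_{\alpha|1},\dots,\xi_\alpha)-c^2\|p_\alpha\|^2\Big)\le0.$$

The functions in parentheses are convex and continuous on $Y$. By Lemma 2.7, some $\xi\in Y$ satisfies (4) for all $\alpha\in\mathcal S$. Since $\Psi\ge\varepsilon V_3$, it also satisfies $\|\xi_\alpha\|\le c\|p_\alpha\|/\varepsilon$.

Finally, consider the product, over all lists, of the nonempty weakly compact sets $\{x\in K_\alpha:\|x\|\le c\|p_\alpha\|/\varepsilon\}$. It is compact by Tychonoff's theorem. Each condition (4) defines a closed subset, because $\Theta$ is weakly lower semicontinuous. We have shown that these subsets have the finite intersection property, so they have a common point. □

We turn to the construction of difficult problems. Call a set *admissible* if it is a closed convex subset of $H_0$ that meets the closed unit ball. A *chain* is a sequence

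$$K_k=S_k+J_k\mathbf 1,\qquad k\ge1,$$

where the $S_k$ are decreasing admissible sets and the $J_k\subset[0,1]$ are decreasing compact intervals of positive length. By weak compactness, $\bigcap_kS_k$ is admissible, and so $K_\infty:=\bigcap_kK_k\ne\emptyset$. Put

$$\varphi(x):=\sup_{k\ge1}\frac{\operatorname{dist}(x,K_k)^2}{k},\qquad f:=I-\operatorname{prox}_\varphi.\tag{6}$$

The function $\varphi$ is convex and continuous, and its set of minimizers is $K_\infty$. The map $f$ is the nonexpansive gradient of the Moreau envelope of $\varphi$; see [1, Chapter 12]. Each chain therefore defines an elementary problem with $\Gamma=K_\infty$.

A *segment* is a finite initial part of a chain. Given a method, we say that a segment *fixes* an iterate if that iterate is the same for all chains beginning with the segment.

**Lemma 3.3.** *Let a method be given. Suppose that a segment ends with $S+J\mathbf 1$, and that $S\supset S_1'\supset S_2'\supset\cdots$ are admissible sets. Then the segment can be continued to a chain by terms $S_k'+J_k'\mathbf 1$, with $J_k'$ shrinking to a point $s\in J$, so that each iterate on the resulting problem is fixed by some segment of this chain.*

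*Proof.* We first show that, for any chain and any $x\notin K_\infty$, some segment of the chain determines $f(x)$. Let $y=\operatorname{prox}_\varphi x$, so that $x-y\in\partial\varphi(y)$. Since $0\le\varphi\le\operatorname{dist}(\cdot,K_\infty)^2$, we have $\partial\varphi=\{0\}$ on $K_\infty$. Hence $y\notin K_\infty$, and one of the terms in (6) is bounded below by a positive number on a ball around $y$.

For every chain, the $k$-th term in (6) is at most $(\|\cdot\|+2)^2/k$. There is thus a $j$ such that all chains with the same first $j$ terms give the same function $\varphi$ on that ball. The relation $x-y\in\partial\varphi(y)$ is local, so all these chains give the same value $f(x)$.

Now let $s\in J$ be different from all the points of the dyadic subdivisions of $J$. Let $J_k'(s)$ be the dyadic subinterval of $J$ of generation $k$ that contains $s$, and continue the segment by the terms $S_k'+J_k'(s)\mathbf 1$. Every solution of this problem has mean $s$. Call $s$ *bad* if the method, run on this problem, evaluates $f$ at a solution.

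Suppose that this first happens at evaluation number $i$. By the first part of the proof, all earlier values are determined by a segment ending with some $S_k'+J_k'(s)\mathbf 1$. The pair $(i,J_k'(s))$ then determines the $i$-th evaluation point, and hence its mean $s$. There are countably many such pairs, so only countably many $s$ are bad.

Choose $s$ that is not bad. Each iterate depends on finitely many values of $f$ at points outside $K_\infty$, and is therefore fixed by a segment. □

**Lemma 3.4.** *Let a method be weakly convergent on the elementary problems. Let $(M_k)_{k\ge0}$ be a real martingale with $M_0=0$ and $\sup_k\mathbb EM_k^2\le1$, and let $0<\varepsilon\le1$. Then there is an elementary problem with a unique solution $z$, where $\|z\|\le1+\varepsilon$, on which suitable block averages of the iterates satisfy*

$$\|\bar x_k-X_k-s\mathbf 1\|\le2^{-k}\varepsilon,\qquad k\ge0.\tag{7}$$

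*Here $s\in[0,\varepsilon]$, and $(X_k)$ is a sequence in $H$ with the same joint law as $(M_k)$.*

*Proof.* By splitting binary digits, choose independent uniform random variables $U_1,U_2,\dots$ on $[0,1]$ that generate its $\sigma$-algebra up to null sets. Let $E_i$ be the conditional expectation given $U_1,\dots,U_i$, and let $E_0$ be the mean. For $y\in H_0$ with $\|y\|\le1$ and $E_iy=y$, the sets

$$S(j,y):=\{x\in H:E_jx=y\},\qquad j\ge i,$$

are admissible and decrease to $\{y\}$.

Successive conditional quantile functions give Borel maps $\mu_k:[0,1]^k\to\mathbb R$, with $\mu_0=0$, such that $(\mu_k(U_1,\dots,U_k))_k$ has the law of $(M_k)$ and

$$\int_0^1\mu_{k+1}(u_1,\dots,u_k,u)\,\mathrm du=\mu_k(u_1,\dots,u_k)\quad\text{almost everywhere}.\tag{8}$$

We shall choose indices $0=i_0<i_1<\cdots$ and put $X_k:=\mu_k(U_{i_1},\dots,U_{i_k})$. This sequence has the required law whichever indices are chosen.

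At the start of stage $k$, the indices up to $i_k$ are known, and we have a segment ending with $S+J\mathbf 1$, where

$$S\supset S(i_k,X_k),\qquad|J|\le2^{-k-1}\varepsilon.$$

For $k=0$, we use the single term $H_0+[0,\varepsilon/2]\mathbf 1$.

Apply Lemma 3.3 with the sets $S(j,X_k)$, $j\ge i_k$. The resulting problem has the unique solution $X_k+s_k\mathbf 1$, where $s_k\in J$, and the iterates converge weakly to it. By Mazur's lemma, some convex combination $\bar x_k$ of iterates, all later than those used before, satisfies

$$\|\bar x_k-X_k-s_k\mathbf 1\|\le2^{-k-1}\varepsilon.$$

Keep a longer segment of this chain which fixes these iterates and ends with $S(j,X_k)+J'\mathbf 1$, where $|J'|\le2^{-k-2}\varepsilon$. Put $i_{k+1}:=j+1$. By (8), $E_jX_{k+1}=X_k$, and therefore $S(i_{k+1},X_{k+1})\subset S(j,X_k)$. So stage $k+1$ can begin.

The union of the segments is a chain, and on its problem all the selected iterates keep their values. Its intervals shrink to a point $s\in[0,\varepsilon]$ with $|s-s_k|\le2^{-k-1}\varepsilon$, which gives (7). Every solution $z$ satisfies $E_{i_k}(z-s\mathbf 1)=X_k$ for all $k$, so the solution is unique. Finally, $\|z-s\mathbf 1\|\le1$, because the intersection of the admissible sets of a chain is admissible. □

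**Theorem 3.5.** *For every gauge $\Phi$, exactly one of the following two cases occurs.*

(a) *$\Phi(W)<\infty$ almost surely. Then $c(\Phi)<\infty$. For each $c>c(\Phi)$ there is a method with $x_0=0$ such that, on every problem, $x_n\to z$ and $Ax_n\to Az$ in norm and almost everywhere for some $z\in\Gamma$, the function $\Phi[Ax]$ belongs to $H$, and*

$$\|\Phi[x]\|\le c\,\operatorname{dist}(0,\Gamma).\tag{9}$$

*If $c<c(\Phi)$, no method that is weakly convergent on the elementary problems satisfies (9) on all of them.*

(b) *$\Phi(W)=\infty$ almost surely. Then, for every method that is weakly convergent on the elementary problems, there is an elementary problem with a unique solution on which $\Phi[x]=\infty$ almost everywhere.*

*Proof.* The alternative is Lemma 2.3. Both negative statements rest on the following consequence of (G1), (G2) and (7). On the problem given by Lemma 3.4,

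$$\Phi[X]\le\Phi[x]+\Phi(0,1,0)\,Z,\quad\text{where }Z:=s+\sum_k|\bar x_k-X_k-s|\text{ and }\|Z\|\le3\varepsilon.\tag{10}$$

**Case (a).** Lemmas 2.3 and 3.1 give $c(\Phi)<\infty$. For $c>c(\Phi)$, run Algorithm 3.1 with the rule of Lemma 3.2. Since $\Gamma\subset K_n$, (4) gives

$$\Theta(x_0,\dots,x_n)\le c^2\operatorname{dist}(0,\Gamma)^2\quad\text{for all }n.$$

By monotone convergence, (9) holds, and $\Phi[Ax]$, $V_3[x]$ and $V_3[Ax]$ belong to $H$. By (G4), $x_n\to z$ and $Ax_n\to Az$ in norm and almost everywhere, for some $z\in H$. As $u_{n+1}\in D_n$, we have $\operatorname{dist}(u_n,D_n)\le\|u_{n+1}-u_n\|\to0$. Lemma 2.8 shows that $z\in\Gamma$.

Conversely, suppose that a method is weakly convergent and satisfies (9) on the elementary problems. Take a martingale as in the definition of $c(\Phi)$, and extend it by $M_k=M_N$ for $k>N$. By Lemma 3.4 and (10),

$$\|\Phi(M_0,\dots,M_N)\|_2\le c(1+\varepsilon)+3\varepsilon\,\Phi(0,1,0).$$

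Letting $\varepsilon\to0$ and taking the supremum over martingales, we get $c(\Phi)\le c$.

**Case (b).** By scaling, and because $\Phi$ is finite on constants, $\Phi(W|_J)=\infty$ almost surely for every interval $J$ of positive length. For each $j\ge1$, we can thus choose a nonempty finite set $T_j\subset[1-2^{1-j},1-2^{-j}]$ such that $\Phi(W|_{T_j})>j$ with probability at least $1-1/j$.

List the points of $\{0\}\cup\bigcup_jT_j$ as $0=t_0<t_1<\cdots$, and put $M_k:=W_{t_k}$. Then $\mathbb EM_k^2\le1$ and $\Phi(M)=\infty$ almost surely. On the problem of Lemma 3.4 we therefore have $\Phi[X]=\infty$ almost everywhere, and (10) completes the proof. □

Two classical theorems of probability now give exact thresholds for SVIP (1).

**Corollary 3.6.** (i) *For each $c>2$, some method is strongly convergent on all problems and satisfies*

$$\big\|\sup_n|x_n|\big\|\le c\,\operatorname{dist}(0,\Gamma).$$

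*For $c<2$, no weakly convergent method satisfies this bound on all problems.*

(ii) *Some method is strongly convergent on all problems and always gives sequences $(x_n(t))$ and $((Ax_n)(t))$ of finite $\psi_0$-variation for almost every $t$.*

(iii) *Let $\psi$ be convex and strictly increasing, with $\psi(0)=0$ and $\psi(s)/\psi_0(s)\to\infty$ as $s\downarrow0$; for instance, $\psi(s)=s^2$. For every weakly convergent method there is an elementary problem on which $(x_n(t))$ has infinite $\psi$-variation for almost every $t$.*

*Proof.* (i) By Lemma 2.6 and multiplication by a random sign, the gauge $\sup_n|a_n|$ has martingale constant $2$. Case (a) holds by Lemma 3.1.

(ii) The function $\psi_0(u)/u$ is increasing. Hence $\psi_1(s):=\int_0^s\psi_0(u)u^{-1}\mathrm du$ is convex, and $\psi_0(s/2)\le\psi_1(s)\le\psi_0(s)$. Since $\psi_0(2s)/\psi_0(s)$ is bounded, $\Phi_{\psi_1}$ is finite exactly when $v_{\psi_0}$ is. Apply Lemma 2.5 and case (a).

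(iii) Applying Lemma 2.5 to $\psi(\cdot/\lambda)$ for $\lambda=1,2,\dots$, we get $\Phi_\psi(W)=\infty$ almost surely. Apply case (b). □

The selection rule in Algorithm 3.1 was obtained by compactness. For the gauges $V_r$ with $r>2$, an explicit algorithm is available, though without the sharp constant. Its auxiliary sequences are variants of the stop operators of hysteresis theory [12], and its analysis follows the interpolation approach of Pisier and Xu [17]. Put $R(x,v):=Ax-v$ and $m_j:=1/(j(j+1))$ for $j\ge1$, so that $\sum_jm_j=1$.

**Algorithm 3.2**

**Initialization:** Choose $x_0\in H$, $\lambda_0>0$ and a bounded real sequence $(\theta_n)$. Put $w_{-1}=w_0=(x_0,Ax_0)$. Put $q_0^j=0\in\mathbf H$ for $j\ge0$, and $b_0^j=0\in H$ for $j\ge1$.

**Iterative Steps:**

**Step 1.** Put $u_n=w_n+\theta_n(w_n-w_{n-1})$ and compute $D_n$ and $\lambda_{n+1}$ by (3).

**Step 2.** Compute

$$d_n'=P_{D_n}w_n-w_n,\qquad d_n''=-\frac{\|Rw_n\|^2}{\|R^*Rw_n\|^2}R^*Rw_n,\qquad d_n=\frac{d_n'+d_n''}4,$$

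where $d_n''=0$ if $Rw_n=0$.

**Step 3.** Put $q_{n+1}^0=q_n^0+d_n$. For each $j\ge1$ with $4^j\le n$, compute at every point of $[0,1]$

$$q=q_n^j+d_n,\qquad\delta=\frac{\max\{|q|-2^{-j}b_n^j,\,0\}}{1+4^{-j}},\qquad q_{n+1}^j=q-\delta\frac q{|q|},\qquad b_{n+1}^j=b_n^j+2^{-j}\delta,$$

with $0/0=0$. For the other $j\ge1$, put $q_{n+1}^j=0$ and $b_{n+1}^j=0$.

**Step 4.** Put $w_{n+1}=(x_{n+1},v_{n+1})=w_0+q_{n+1}^0+\sum_{j\ge1}m_jq_{n+1}^j$. Increase $n$ by one and repeat.

Algorithm 3.2 has the following features.

(1) Each iteration projects once onto $C$ and once onto $Q$. The projection onto $D_n$ is explicit.

(2) Neither the Lipschitz constants nor $\|A\|$ are used, and the inertial terms need no summability condition.

(3) At step $n$ it stores $O(\log n)$ auxiliary functions.

**Theorem 3.7.** *On every problem, the iterates of Algorithm 3.2 satisfy $x_n\to z$ and $Ax_n\to Az$ in norm and almost everywhere, for some $z\in\Gamma$. For each $r>2$ there is a constant $C_r$, depending only on $r$, such that*

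$$\|V_r[x]\|+\|V_r[Ax]\|\le C_r(1+\|A\|^2)\operatorname{dist}(x_0,\Gamma).\tag{11}$$

*Proof.* Let $p:=(P_\Gamma x_0,AP_\Gamma x_0)$ and $\Delta:=\|w_0-p\|$. Since $\|R\|^2=1+\|A\|^2$, we have $\Delta\le\|R\|\operatorname{dist}(x_0,\Gamma)$. Put $\gamma_n:=\|d_n'\|^2+\|d_n''\|^2$. From $p\in D_n$ and $Rp=0$, we get

$$\langle d_n,p-w_n\rangle\ge\gamma_n/4,\qquad\|d_n\|^2\le\gamma_n/8.$$

When $4^j\le n$, Step 3 projects $(q_n^j+d_n,b_n^j)$ pointwise onto the cone $\{(q,b):|q|\le2^{-j}b\}$. Hence

$$\|q_{n+1}^j\|^2+\|b_{n+1}^j\|^2\le\|q_n^j+d_n\|^2+\|b_n^j\|^2,$$

and this is trivially true for the other $j\ge1$. Define

$$\mathcal E_n:=\|w_0+q_n^0-p\|^2+\sum_{j\ge1}m_j\big(\|q_n^j\|^2+\|b_n^j\|^2\big).$$

By Step 4,

$$\mathcal E_{n+1}\le\mathcal E_n+2\langle d_n,w_n-p\rangle+2\|d_n\|^2\le\mathcal E_n-\gamma_n/4.$$

Let $b^j:=\sup_nb_n^j$, which is an increasing limit, and let $\kappa:=(\sum_n|d_n|^2)^{1/2}$. As $\mathcal E_0=\Delta^2$, it follows that

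$$\sum_n\gamma_n\le4\Delta^2,\qquad\|\kappa\|\le\Delta,\qquad\|b^j\|\le(j+1)\Delta.\tag{12}$$

Fix $j\ge1$. The $n$-th increment of $q^0-q^j$ has length $|d_n|$ if $n<4^j$, and length $2^j(b_{n+1}^j-b_n^j)$ otherwise. Therefore, pointwise,

$$\sup_n|q_n^j|\le2^{-j}b^j,\qquad V_1[q^0-q^j]\le2^j(\kappa+b^j).$$

Put $b^0:=0$ and $B_j:=\kappa+b^j+b^{j+1}$. The inequality $V_r(a)\le(2\sup_n|a_n|)^{1-1/r}V_1(a)^{1/r}$ gives

$$V_r[q^j-q^{j+1}]\le3\cdot2^{-j(1-2/r)}B_j$$

for $j\ge1$. The same bound holds for $j=0$, because $V_r\le V_1$.

For each $n$ and $i$ we have $q_n^i=\sum_{j\ge i}(q_n^j-q_n^{j+1})$, with finitely many nonzero terms. Thus Step 4 and (12) yield

$$\|V_r[w]\|\le6\sum_{j\ge0}2^{-j(1-2/r)}\|B_j\|\le12\Delta\sum_{j\ge0}(j+2)2^{-j(1-2/r)}.\tag{13}$$

The series converges because $r>2$. Next, $Ax_n=v_n+Rw_n$ and $\|Rw_n\|\le\|R\|\|d_n''\|$. Since $V_r(a)\le2(\sum_n|a_n|^2)^{1/2}$, (12) gives $\|V_r[Rw]\|\le4\|R\|\Delta$. Together with (13), this proves (11).

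By (G4), $(w_n)$ and $(Ax_n)$ converge in norm and almost everywhere. As $Rw_n\to0$, the limit of $(w_n)$ has the form $(z,Az)$. Since $(\theta_n)$ is bounded, $(u_n)$ has the same limit, and

$$\operatorname{dist}(u_n,D_n)\le\|u_n-w_n\|+\|d_n'\|\to0.$$

Lemma 2.8 shows that $z\in\Gamma$. □

## 4. A COUNTEREXAMPLE FOR VISCOSITY METHODS

The algorithms of Section 3 do not prescribe which solution is reached. We now compare them with methods that, like (2), aim at the viscosity solution. The example is built from a logarithmic spike that travels across the interval.

**Lemma 4.1.** *Let $G:H_0\to H_0$ be Lipschitz continuous and injective, let $U$ be an open ball of $H_0$, and let $b\ge1$. Then there are $z_0,\dots,z_N\in U$ such that $\langle Gz_i,z_k-z_i\rangle>0$ whenever $i<k$, and $\max_{i<N}z_i(t)>b$ outside a set of measure at most $1/b$.*

*Proof.* Choose $\bar z\in U$ with $G\bar z\ne0$. After multiplying $G$ by a positive number, we may assume that $a:=G\bar z$ has norm $1$. Let $\ell\ge1$ be a Lipschitz constant of $G$. Choose $r_0\in(0,1/(2\ell)]$ so that the closed ball $B\subset H_0$ with centre $\bar z$ and radius $r_0$ lies in $U$. Then

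$$\langle Gy,a\rangle\ge\tfrac12,\qquad\|Gy\|\le\tfrac32\qquad\text{for }y\in B.\tag{14}$$

Put $\beta:=\min\{r_0/6,1/(576\ell)\}$. Choose $b'>0$ so that $|\bar z|+|a|<b'-b-1$ outside a set of measure at most $1/b$.

Let $\nu(t):=\operatorname{dist}(t,\mathbb Z)$ and, for $N\ge2$, let $\chi(t):=\min\{\log N,\log(1/\nu(t))\}$. For $0<\tau\le1$,

$$|\chi(t-\tau)-\chi(t)|\le\log\Big(1+\frac{\tau}{\min\{\nu(t),\nu(t-\tau)\}}\Big).$$

Since $\int_0^\infty\log^2(1+1/u)\,\mathrm du<\infty$, there is an absolute constant $c_0$ with $\|\chi\|\le c_0$ and $\|\chi(\cdot-\tau)-\chi\|\le c_0\sqrt\tau$. Define

$$v_i:=\frac{b'}{\log N}\Big(\chi(\cdot-i/N)-\int_0^1\chi\Big)\in H_0,\qquad\sigma:=\frac{c_0b'}{\log N}.$$

Then

$$\|v_i\|\le\sigma,\qquad\|v_k-v_i\|\le\sigma\sqrt{|k-i|/N},\qquad\max_{0\le i<N}v_i(t)\ge b'-\sigma\ \text{ for all }t.\tag{15}$$

Fix $N$ so large that $\sigma\le r_0/10$ and $64\ell\sigma^2(1+\log N)\le\beta/4$.

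We take $z_i:=\bar z+v_i+\eta_ia$ and write $\omega(i,k):=\langle Gz_i,z_k-z_i\rangle$. Here $\eta_0=0$, and the real number $\eta_{i+1}$ is determined by $\omega(i,i+1)=\beta/N$. By (14), this is possible as long as $z_i\in B$. We claim that for $0\le i<k\le N$ and $\tau:=(k-i)/N$,

$$|\omega(i,k)-\beta\tau|\le\beta\tau/2,\qquad\|z_k-z_i\|\le4\sigma\sqrt\tau+3\beta\tau.\tag{16}$$

We use induction on $k$ and, for fixed $k$, downward induction on $i$. For $j<k$, the hypothesis and (15) give $\|z_j-\bar z\|\le5\sigma+3\beta\le r_0$. So $z_j\in B$, and $z_k$ is defined.

For the first inequality we use Young's argument [25]. The sum of $\omega$ over the partition of $[i,k]$ into unit intervals is $\beta\tau$. Remove the interior points one at a time. When $m$ of them remain, one of them, say $j$, has neighbours $j'<j<j''$ with $j''-j'\le2(k-i)/m$. Removing it changes the sum by

$$\langle Gz_{j'}-Gz_j,z_{j''}-z_j\rangle.$$

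The induction hypothesis applies to the pairs $(j',j)$ and $(j,j'')$. Hence this change is at most $\ell(64\sigma^2\tau/m+72\beta^2\tau^2/m^2)$ in absolute value. Summing over $m$, we get

$$|\omega(i,k)-\beta\tau|\le\ell\tau\big(64\sigma^2(1+\log N)+144\beta^2\big)\le\beta\tau/2.$$

Next, $\omega(i,k)=\langle Gz_i,v_k-v_i\rangle+(\eta_k-\eta_i)\langle Gz_i,a\rangle$. By (14) and (15), this gives $|\eta_k-\eta_i|\le3\beta\tau+3\sigma\sqrt\tau$. The second inequality in (16) follows, and the induction is complete.

Thus all the $z_i$ lie in $B$, $\omega(i,k)>0$ for $i<k$, and $|\eta_i|\le1$. By (15), $\max_{i<N}z_i\ge b'-1-|\bar z|-|a|$, which proves the lemma. □

**Theorem 4.2.** *Let $g:H\to H$ be a contraction. Suppose that, on every elementary problem, the iterates of a method converge weakly to the point $z=P_\Gamma g(z)$. Then there is an elementary problem on which*

$$\limsup_{n\to\infty}x_n(t)=+\infty\quad\text{for almost every }t\in[0,1].$$

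*Proof.* Let $\rho<1$ be a Lipschitz constant of $g$. We build a chain in stages $b=1,2,\dots$. Each stage starts from a segment ending with $S+J\mathbf 1$, where $S$ contains an open ball $U$ of $H_0$ that lies in the unit ball. The first segment is the single term $H_0+[0,1]\mathbf 1$.

Fix $s_0\in J$. The map $Gy:=y-P_{H_0}g(y+s_0\mathbf 1)$ is Lipschitz continuous and injective on $H_0$. Take $z_0,\dots,z_N$ from Lemma 4.1. Choose an open ball $U'\subset U$ around $z_N$ so small that $\langle Gz_i,y-z_i\rangle\ge0$ for all $y\in U'$ and $i<N$. The sets

$$S_i':=\overline{\operatorname{conv}}\big(\{z_i,\dots,z_{N-1}\}\cup U'\big),\qquad0\le i<N,$$

are decreasing admissible subsets of $S$, and $\langle Gz_i,y-z_i\rangle\ge0$ for $y\in S_i'$. This says that $z_i+s_0\mathbf 1$ is the fixed point of $P_{S_i'+s_0\mathbf 1}\,g$.

Since $P_{S_i'+s\mathbf 1}=P_{S_i'}+s\mathbf 1$, the fixed point of $P_{S_i'+s\mathbf 1}\,g$ lies within $|s-s_0|/(1-\rho)$ of $z_i+s_0\mathbf 1$. Put $\delta:=(bN)^{-1/2}$, and append a term $S+J'\mathbf 1$ with $s_0\in J'\subset J$ and $0<|J'|\le(1-\rho)\delta/2$.

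For $i=0,\dots,N-1$ in turn, apply Lemma 3.3 with the constant sequence $S_i',S_i',\dots$. On the resulting problem, the weak limit of the iterates lies within $\delta/2$ of $z_i+s_0\mathbf 1$. By Mazur's lemma, some convex combination $\bar x_i$ of iterates lies within $\delta$ of $z_i+s_0\mathbf 1$. Keep a longer segment that fixes these iterates, and pass to the next $i$. The last admissible set contains $U'$, so the next stage can begin.

Consider the problem defined by the union of all the segments. For the functions chosen at stage $b$, Chebyshev's inequality gives $|\bar x_i-z_i-s_0|\le1$ for all $i<N$, outside a set of measure at most $N\delta^2=1/b$. Hence

$$\sup_nx_n\ge\max_{i<N}\bar x_i>b-1$$

outside a set of measure at most $2/b$. As $b$ is arbitrary, $\sup_nx_n=\infty$ almost everywhere. Each $x_n$ is finite almost everywhere, so the upper limit is infinite too. □

**Remark 4.3.** Elementary problems are instances of the problem in [16], with $C=H$ and $A=T=I$. Theorem 4.2 therefore applies to (2) for every deterministic choice of parameters under which it converges to the viscosity solution on these problems. With $g$ constant, it applies in the same way to Halpern-type and CQ-type methods. No change of inertial terms, step sizes or deterministic averaging can give such a method almost everywhere convergence on all problems while keeping its limit. Theorem 3.7 shows that this becomes possible once the limit may be any solution.
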